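# BACK ON SCRIPT: OPTIMAL TASK-LEVEL SCREENING OF BYZANTINE LLM TEAMS FROM CLEAN HISTORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A team of language-model agents can be screened against its own clean history even when most of it is corrupted. Existing screens of this kind certify only output statistics: an adversary can preserve those statistics while ruining the task, or steer an honest agent into rejection. We show that clean history supports a task-level guarantee, and we determine how much history is needed. Our screen, **Rehearsal**, uses $n$ secret labelled episodes. It needs no trusted copy of any agent and no labels on the tasks it serves. Against any $k$ colluding agents, which may remember every call and recognise audits in progress, it rejects some honest agent with probability at most $\delta$ and keeps the expected task score within

$$O\left(\sqrt{\frac{k\log(10k/\delta)}{n}\Big(1+\frac{H^2}{M}\Big)}\right)$$

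of the clean team's. Here $H$ is the episode length and $M$ is the number of runs spent on a served task. We prove a matching lower bound, up to a constant when $M\ge H^2$ and otherwise up to a logarithm of the audit budget. Hence $\Theta(k\log(k/\delta)/\varepsilon^2)$ clean episodes are necessary and sufficient to recover all but $\varepsilon$ of the clean score, whatever the horizon, team size or message space.

## 1 INTRODUCTION

Once corrupted agents dominate a team of large language models (LLMs), its members cannot be judged against each other. Sentinel (Anonymous, 2027) judges each against its own recorded past, by permutation tests on its confidence and its action symbols. Its authors identify three gaps. An adversary that preserves the tested laws is invisible. A bound on altered symbols does not bound task failure. And corrupted agents control what honest agents read, which breaks the exchangeability that protects the honest from rejection.

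These gaps leave the central question open: *can a finite clean history restore a team's task performance against an arbitrary Byzantine majority without rejecting honest agents?* Noticing that performance has dropped is easy. Deciding whom to remove is hard, because the damage may be spread over a long episode, may surface in an honest agent's messages, and may stop whenever the adversary notices a test.

We answer the question positively. The adversary cannot tell *when* an honest message was drawn, whether a moment ago, before a pause, or during calibration. Rehearsal builds all its comparisons from this one symmetry, and arranges them so that they add up to the gap between the clean score and the delivered score.

**Contributions.**

- *A task-level guarantee against arbitrary coalitions.* Rehearsal bounds both the lost score and the probability of any honest rejection, even when honest agents are steered (Theorem 2). All but one of the agents available for each role may be corrupted.
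- *The optimal amount of history.* With $H^2$ runs per served task, the history needed is $\Theta(k\log(k/\delta)/\varepsilon^2)$. With fewer runs it grows by the factor $H^2/M$, up to logarithms (Theorems 2 and 3).
- *Why the screen must intervene.* No amount of history helps a screen that never replays it, or whose history the adversary has read (Proposition 1).

## 2 Related work

Several results identify a deviating agent when honest behaviour is known. Alon et al. (2022) prove that a single deviator from a prescribed strategy profile can be blamed. Gauthier et al. (2026) test compliance with a target policy by betting. Closest to us, Manoharan & Pasqualetti (2026) bound the damage of stealthy insiders and monitor their excess cost-to-go, which they estimate by re-running the honest team. Our defender cannot re-run the honest team. Every continuation it samples passes through the suspects.

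Splitting a difference in score into per-step advantages is the performance-difference identity (Kakade & Langford, 2002). Locating a culprit between adjacent hybrids is standard in traitor tracing (Boneh et al., 2006). Stateful opponents appear in Kiayias & Yung (2001), and adversarial fault localisation on a path in Barak et al. (2008). Dividing a score by the mean of exchangeable scores is a known way to form an e-value (Wang & Ramdas, 2022). We use these ideas. What we add is a way to force a stateful coalition to supply consistent continuation values, an accounting that removes the horizon and team size, and the lower bounds.

When one agent can do a whole task, hidden spot checks reduce screening to label-efficient prediction (Cesa-Bianchi et al., 2005). Zhu et al. (2026) study how to keep such checks secret from LLM agents. We also conceal which tasks will be audited, but the adversary may recognise an audit once it is under way.

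## 3 Motivating Case Study

A planner writes a specification, a coder implements it, and the programs start to fail. Either the planner is writing plausible specifications that mislead an honest coder, or the coder is sabotaging good ones. The logs can look the same in both cases. Handing the coder a secretly recorded clean specification separates them: if the planner is honest, a recorded specification and a live one have the same law, so any difference in results incriminates the planner.

Now let the two agents alternate for $H$ steps. A loss of $\varepsilon$ can be spread as $\varepsilon/H$ per step, and one comparison per recorded episode then needs on the order of $H^2/\varepsilon^2$ episodes. Reusing each recording at every step looks cheaper, but it reveals the recording, after which the adversary can change its behaviour to frame the honest agent. Rehearsal makes reuse safe by keeping paused runs from before each disclosure and finishing them after it.

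## 4 Method

§4.2 shows that secret replay is necessary, §4.3 defines the screen, §4.4 states its guarantee, and §4.5 shows that the guarantee is optimal. Proofs are in Appendix B.

### 4.1 Setup and Notation

**Teams.** An *episode* $z=(x,z_1,\dots,z_H)$ consists of a task $x\sim\mathcal D$ and $H\ge2$ messages, all from countable sets. The prefix $z_{\le t}=(x,z_1,\dots,z_t)$ has *level* $t$. A known schedule, which may depend on $x$, assigns each step to a *role*. In the clean team, $z_t\sim P(\cdot\mid z_{\le t-1})$. Each episode has a score $R(z)\in[0,1]$, with clean mean $\mu$. Voting, debate and tool use all fit this description. By convention, step $H$ is an empty stop message whose role is never corrupted.

**Agents.** Each role has a queue of agents, and the first in the queue answers calls. The screen may call a role on any prefix at which it is that role's turn. An *honest* agent returns a fresh draw from $P$. The screen may *reject* an agent, whereupon the next one takes over. We take the queues to be infinite, but unless an honest agent is rejected, no queue is used beyond its first honest member.

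**Threat model.** One adversary controls a fixed set of at most $k\ge1$ agents. It knows $\mathcal D$, $P$, $R$ and the screen's code, and has unlimited memory and computation. It sees all rejections and all calls to its agents, and answers those calls arbitrarily. It learns about the calibration data, the screen's coins and calls to honest agents only through these observations.

**Calibration and budgets.** The screen knows the bound $k$, but not $\mathcal D$ or $P$. It holds $n$ independent clean episodes and can evaluate $R$ on episodes of their tasks. It then serves $T$ independent unlabelled tasks in sequence, delivering one episode for each. It has *budget* $(M,Q)$ if it makes at most $MH$ calls on each served task and at most $Q$ other calls in total. It is *$\delta$-valid* if, for every team and adversary, it rejects some honest agent with probability at most $\delta$. Its *shortfall* is $\mu$ minus the expected average score of the delivered episodes.

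### 4.2 Watching is not enough

Call a screen *passive* if it never shows a recorded message to an agent.

**Proposition 1** (Secret replay is necessary)**.** *Let $H=3$ and $k=1$, and fix any $n$, $T$ and finite budget. (i) Every $\delta$-valid passive screen has worst-case shortfall at least $1-2\delta$. (ii) If the adversary may read the calibration episodes, the same holds for every $\delta$-valid screen.* [Proof: Appendix B.1]

### 4.3 Screening by pause and replay

**Parameters.** Put

$$L=\log\frac{10k}{\delta},\qquad \Gamma=1+\frac{(H+1)^2}{M},\qquad \lambda=\sqrt{\frac{kL}{n\Gamma}},\qquad K=e^{2L},$$

$$c=\frac{H+1}{M},\qquad \eta=\frac{\lambda}{H^2},\qquad m=\Big\lceil \frac{2}{\eta^2}\log\frac{nH^2}{\delta}\Big\rceil .$$

**Bundles.** A *run to level $\ell$* extends a prefix by calling the agents in turn and pauses at level $\ell$. It is *complete* if $\ell=H$.

To *expand a list of prefixes at level $t<H$*, process its entries $y$ in uniformly random order. For each $y$, make $m$ runs to each of the levels $t+1,\dots,H$, again in uniformly random order. These runs start from $y_{\le t}$, except that one of the $m$ complete runs, chosen uniformly, resumes from $y$ itself. They form the *bundle* $B(y)$. The *value* $v(y)$ is the mean score of its complete runs, and the *outcome* $r(y)$ is the score of the resumed run.

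**Accounts.** Each agent has four accounts, initially $1$: a pause account and a replay account for each sign $\sigma\in\{+1,-1\}$. A *posting* multiplies accounts by given factors, for both signs at once. After each posting, every agent with an account of at least $K$ is rejected. Any rejection ends the current audit.

**Slots.** The screen works in slots until $T$ tasks have been served. Independently, each slot is a pause audit with probability $p=n/(4T+2n)$, a replay audit with probability $p$, and otherwise a serving slot. An audit takes the task of an unused calibration episode $z^*$, and is skipped if none remains.

Every slot opens as follows. Draw independent uniform levels $\ell_1,\dots,\ell_M\in\{0,\dots,H\}$ and a uniform index $J\in\{1,\dots,M\}$. Reset $\ell_J$ to $H$ in a serving slot and to $0$ in a replay audit. Then make runs $y_1,\dots,y_M$ from the task to these levels, in order. A serving slot delivers $y_J$ and ends. An audit expands $y_1,\dots,y_M$ at level $0$ and continues as below.

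**Pause audit.** For an agent $a$ let

$$w_a(\ell)=\mathbf 1[a\text{ takes step }\ell+1]-\mathbf 1[a\text{ takes step }\ell],$$

where nobody takes step $0$ or $H+1$. For $j=1,\dots,M$ in turn, post to the pause accounts of each agent $a$ the factor

$$1+\sigma\lambda c\,r(y_j)\,w_a(\ell_j).\tag{1}$$

**Replay audit.** Set $B_1=B(y_J)$ and $v_1=v(y_J)$. For $t=1,\dots,H-1$, stage $t$ has three parts.

1. Expand at level $t$ the list consisting of all runs of $B_t$ and the recorded prefix $z^*_{\le t}$. Set $B_{t+1}=B(z^*_{\le t})$ and $v_{t+1}=v(z^*_{\le t})$. Let $\bar v_t$ be the mean value of the $m+1$ level-$t$ entries of the list.
2. Post to the replay accounts of the agent taking step $t$ the factor
$$\frac{1+\sigma\lambda v_{t+1}}{1+\sigma\lambda\bar v_t}.\tag{2}$$
3. Let $F_t(s)$ be the mean outcome of the level-$s$ runs of $B_t$. For each $s>t$, check that $|F_t(s)-F_t(s-1)|\le\eta$, and reject the agent taking step $s$ if this fails. Also check that $F_t(t)$ is within $\eta$ of the mean value of the level-$t$ runs of $B_t$. If this fails, reject the stop agent, which we count as an honest rejection.

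### 4.4 Restoring the clean score

**Theorem 2** (Validity and task-level recovery)**.** *Let $M\ge1$, $\delta\in(0,1)$ and $T\ge n\ge4kL\Gamma$. Then Rehearsal has budget $(M,Q)$ with $Q$ polynomial in $n$, $H$ and $M$, and for every team and adversary:*

*(i) the expected number of honest agents rejected is at most $\delta$, so the screen is $\delta$-valid;*

*(ii) the shortfall is at most*

$$33\sqrt{\frac{k\log(10k/\delta)}{n}\Big(1+\frac{(H+1)^2}{M}\Big)}.$$

[Proof: Appendix B.2]

An adversary that behaves better under audit than in service pays for the difference in (1). One that behaves badly under audit pays in (2), because the checks force $\bar v_t\approx v_t$ and the factors then telescope to the gap between the recorded score and the live value. Honest accounts are fair bets, and each corrupted agent can absorb only about $\log K$ of evidence before it is removed. At $M=1$, every served task is run exactly once.

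### 4.5 What no screen can do

**Theorem 3** (The limit of screening from history)**.** *There is an absolute constant $c_0>0$ with the following property. If $\delta\le1/100$, $T\ge16k$ and $Q\ge2$, then every $\delta$-valid screen with budget $(M,Q)$ has, for some team and adversary, shortfall at least*

$$c_0\min\left\{1,\ \sqrt{\frac{k\log(10k/\delta)}{n}\Big(1+\frac{H^2}{M\log^2Q}\Big)}\right\}.$$

[Proof: Appendix B.3]

For small $\varepsilon$, long deployments and $M\ge H^2$, the two theorems fix the required history at $\Theta(k\log(k/\delta)/\varepsilon^2)$. They also show that the extra runs are needed. With a polynomial audit budget, making the history independent of the horizon requires $H^2$ runs per served task, up to logarithms.

## 5 Conclusion

A secret record of clean behaviour is enough to protect a team's task performance from an arbitrary Byzantine majority. The record must be replayed, and with enough runs per task its size depends only on the number of corrupted agents and the accuracy and confidence required. The horizon can be paid for either in history or in runs, at an exchange rate that we have determined up to logarithms.

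## A LIMITATIONS

**The screen intervenes.** Unlike Sentinel, Rehearsal needs no output probabilities, but it must be able to restart agents and tools from saved prefixes and to replace rejected agents. Honest agents must keep no memory outside the prefix.

**Secrecy includes side channels.** The adversary must not observe the timing of honest calls. Calibration tasks must have the same law as served tasks, so a trigger that appears only in served tasks is outside the model.

**The guarantee is an average.** It bounds the expected mean score, given an upper bound on $k$. It does not rule out a single catastrophic episode.

**Audits are expensive.** Their total cost is bounded independently of $T$, but it is a polynomial of high degree. We have not optimised it and report no experiments.

## B Proofs and supporting results

### B.1 Proof of Proposition 1

**Opaque teams.** Both lower bounds use the following random team, for a large integer $V$. A task consists of a uniform *type* in $\{1,\dots,k\}$ and a uniform serial number in $\{1,\dots,V\}$. An initial block of steps are *working steps*. The others are empty and belong to the stop role.

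For every prefix $h$, independently draw two disjoint uniformly random $V$-subsets $A_0(h),A_1(h)$ of $\{1,\dots,V^2\}$. A message following $h$ has *colour* $e$ if it lies in $A_e(h)$. A prefix is *valid* if all its working messages have a colour. At a working step, an agent given a valid prefix chooses a colour and returns a uniform message of that colour. Given an invalid prefix, it returns the empty message. The score is $1$ exactly when the last working message has colour $1$.

Fix a screen with a finite budget and reveal the sets only as they are needed. The number of messages involved is bounded independently of $V$. Given the earlier messages, a new message from an unrevealed set is within $O(1/V)$ of uniform in total variation, and a guess lies in that set with probability $O(1/V)$. Tasks coincide or are guessed in advance with probability $O(1/V)$. So, up to total variation $o(1)$ as $V\to\infty$:

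- the screen obtains valid prefixes only from the record or from calls, apart from last working messages on calibration tasks;
- it sees the colours of last working messages on calibration tasks, and no other colours.

We argue in this idealised experiment. Validity holds for every realisation of the team, hence on average. A lower bound on the average shortfall holds for some realisation.

*Proof of Proposition 1.* There are two working steps. The first role cleanly sends colour $1$ and the second copies the colour it receives, so $\mu=1$. In world A, the first role's initial agent is corrupted and sends colour $0$. In world B, the second role's initial agent is corrupted and sends colour $0$. For (ii), the latter agent instead sends colour $1$ on recorded prefixes.

Until the first rejection, the screen's view has the same law in both worlds. By validity in world B, the first rejection falls on the first role's agent with probability at most $\delta+o(1)$. By validity in world A, it falls elsewhere with probability at most $\delta+o(1)$. If nobody is rejected, every delivered episode scores $0$. Let $V\to\infty$. □

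### B.2 Proof of Theorem 2

The hypothesis gives $\lambda\Gamma\le1/2$. Since $c\le c^2M=\Gamma-1$, we have $\lambda\le1/2$ and $\lambda c\le1/2$. All factors therefore lie in $[1/2,2]$, and all accounts stay below $2K$.

An opening uses at most $MH$ calls. An audit creates at most $M+H(mH+1)$ bundles, each using at most $mH^2$ calls. Since $\Gamma$ and $\log(1/\delta)$ are at most $n$, this proves the budget claim.

We first analyse the screen with an unlimited supply of calibration episodes. The expected number of audits of each kind is then $\nu=Tp/(1-2p)=n/4$. The *past* of a slot includes the adversary's state, but not unused episodes or future tasks.

**Deferral.** Fix the past and let an audit run to its end, ignoring rejections. This changes nothing up to the time it would have stopped. Attach an independent seed to each honest step of each run. If an honest call is postponed until its output is first needed, using the same seed, the adversary receives the same sequence of prefixes. Postponing honest calls thus leaves the joint law of all levels and outcomes unchanged.

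**Lemma 4** (Honest accounts are fair)**.** *For any fixed family $\mathcal A$ of honest agents' accounts, the final balances satisfy $\mathbb E\sum_{W\in\mathcal A}(W-1)=0$.*

*Proof.* Each posting changes the sum by a bounded amount, and the number of postings has finite mean. It suffices to show that each potential posting changes it by zero in expectation.

*Pause postings.* Partition $\{0,\dots,H\}$ into intervals by joining $\ell-1$ to $\ell$ exactly when step $\ell$ is honest. By deferral, we may pause each $y_j$ at the bottom of the interval containing $\ell_j$. The outcomes then depend on the levels only through their intervals. So, given the past, the intervals and all outcomes, the levels are independent and uniform on their intervals.

For honest $a$ and such an interval $\{s,\dots,s'\}$,

$$\sum_{\ell=s}^{s'}w_a(\ell)=\mathbf 1[a\text{ takes step }s'+1]-\mathbf 1[a\text{ takes step }s]=0,$$

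because each of those two steps is corrupted or does not exist. Hence (1) has mean $1$ even after conditioning also on $\ell_1,\dots,\ell_{j-1}$. This conditioning determines the current balances and whether posting $j$ is made.

*Replay postings.* Suppose step $t$ is honest. Condition on everything that precedes stage $t$, except the last messages of the $m$ level-$t$ runs of $B_t$. Do not condition on $z^*_t$ or later recorded messages. Those $m$ messages have not been shown to any agent or scored, since $t<H$. The conditioning therefore determines the balances and whether stage $t$ is reached. Under it, those messages and $z^*_t$ are independent draws from $P(\cdot\mid z^*_{\le t-1})$.

Expansion treats its entries symmetrically, so the values of the $m+1$ level-$t$ entries are exchangeable. The ratios $(1+\sigma\lambda v(y))/(1+\sigma\lambda\bar v_t)$ for these entries are exchangeable and sum to $m+1$. Each has mean $1$, and (2) is one of them. □

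**Lemma 5** (Consistency checks)**.** *The expected number of honest agents rejected by checks is at most $\delta/2$. If the checks of stages $1,\dots,t$ pass, then $\sum_{u\le t}|\bar v_u-v_u|\le\lambda$.*

*Proof.* We use Hoeffding's (1963) inequality: the mean of $m$ variables in $[0,1]$, either independent or sampled without replacement, deviates from its expectation by more than $\tau$ with probability at most $2e^{-2m\tau^2}$.

Consider stage $t$ of the audit run to its end, and an honest step $s>t$. Defer step $s$ in the level-$s$ runs of $B_t$. The $2m$ runs of levels $s-1$ and $s$ are now treated identically, both when created and when expanded. They were created in uniformly random order, so the level-$s$ runs form a uniform $m$-subset of them, independent of their outcomes. If the check fails, $F_t(s)$ differs from the pooled mean by more than $\eta/2$. This has probability at most $2e^{-m\eta^2/2}$.

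For a level-$t$ run $y$ we have $y_{\le t}=y$, so the choice of the resumed run affects no call. Given the bundles, the $m$ outcomes are independent with means $v(y)$. The last check therefore fails with probability at most $2e^{-2m\eta^2}$.

An audit has at most $H^2$ checks, and $\nu H^2\cdot2e^{-m\eta^2/2}\le\delta/2$. This proves the first claim.

The outcome of a complete run is its score, so $F_u(H)=v_u$. If stage $u$ passes, then

$$|\bar v_u-v_u|\le(H-u)\eta+\eta+\frac1{m+1}\le(H+1)\eta,$$

where the third term accounts for the recorded entry in $\bar v_u$. Summing over at most $H-1$ stages gives at most $H^2\eta=\lambda$. □

**Telescoping.** Let $f$ be $C$-Lipschitz on $[0,1]$. If a replay audit makes its last posting at stage $t$, then all earlier checks passed, and

$$\sum_{u\le t}\big[f(v_{u+1})-f(\bar v_u)\big]=\big[f(v_{t+1})-f(\bar v_t)\big]+\big[f(v_t)-f(v_1)\big]+\sum_{u<t}\big[f(v_u)-f(\bar v_u)\big]\ \ge\ -C(2+\lambda).\tag{3}$$

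If the audit rejects nobody, every check passed. Since $v_H=R(z^*)$, the same sum is then at least

$$f(R(z^*))-f(v_1)-C\lambda.\tag{4}$$

*Proof of part (i).* Consider the sum of $\log W$ over all accounts. In a replay audit it changes by the sum in (3) with $f(v)=\log(1-\lambda^2v^2)$. Here $C=8\lambda^2/3$ suffices, so it falls by at most $7\lambda^2$. A pause posting affects at most two agents and changes it by at least $2\log(1-\lambda^2c^2)\ge-7\lambda^2c^2$. Hence

$$\mathbb E\sum_{\text{all}}\log W\ \ge\ -7\lambda^2\nu(1+c^2M)\ =\ -\tfrac74kL.$$

The corrupted accounts contribute at most $4k\log(2K)\le12kL$. Let $\varphi(w)=w-1-\log w\ge0$. By Lemma 4,

$$\mathbb E\sum_{\text{honest}}\varphi(W)=-\mathbb E\sum_{\text{honest}}\log W\le14kL.$$

An account that reaches $K\ge100$ never changes again, and contributes at least $\varphi(K)\ge0.9K=90k^2/\delta^2$. Since $L\le3k/\delta$, the expected number of such honest accounts is at most $42\delta/90<\delta/2$. Adding Lemma 5 proves (i). □

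*Proof of part (ii).* Given the past of a slot, let $G(\ell)$ be the expected outcome of $y_J$ when the slot opens on a fresh task with $\ell_J$ reset to $\ell$ and then expands at level $0$. Served tasks and unused calibration tasks have the same law, so $G$ describes all three kinds of slot.

- In a serving slot, the expected delivered score is $G(H)$.
- In a replay audit, $\mathbb Ev_1=G(0)$, because $r(y_J)$ is the score of a uniformly chosen complete run of $B_1$ and that choice affects no call. Also $\mathbb ER(z^*)=\mu$.
- In a pause audit, for every $\ell$,
$$\mathbb E\Big[c\sum_j r(y_j)\mathbf 1[\ell_j=\ell]\Big]=\frac1M\sum_j\mathbb E[r(y_j)\mid\ell_j=\ell]=G(\ell).$$

Let $\bar G(\ell)$ be the expected sum of $G(\ell)$ over all slots, divided by the expected number of slots. Whether a slot occurs is determined by its past, and its kind is independent of that past. So the expected average delivered score is $\bar G(H)$, and the expected sum of $G(\ell)$ over audits of either kind is $\nu\bar G(\ell)$.

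Let $Z$ be the sum of $\log W$ over the accounts with $\sigma=+1$. Lemma 4 and $\log w\le w-1$ give

$$\mathbb EZ\le2k\log(2K)\le6kL.\tag{5}$$

For each audit let $I$ indicate that it rejects someone. By (i), the expected sum of $I$ over all audits is at most $k+\delta\le2k$.

Apply (3) and (4) with $f(v)=\log(1+\lambda v)$ and $C=\lambda$, and use $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$. A replay audit adds to $Z$ at least

$$\lambda\big(R(z^*)-v_1\big)-2\lambda^2-3\lambda I.\tag{6}$$

In a pause audit, $\sum_aw_a(\ell)=\mathbf 1[\ell=0]-\mathbf 1[\ell=H]$. Let $N_0$ count the indices with $\ell_j=0$. If the audit ends early, the omitted first-order terms total at most $\lambda cN_0\le1+(\lambda cN_0)^2/4$. So a pause audit adds to $Z$ at least

$$\lambda c\sum_{j=1}^M r(y_j)\big(\mathbf 1[\ell_j=0]-\mathbf 1[\ell_j=H]\big)-2\lambda^2c^2M-I-\tfrac14(\lambda cN_0)^2.\tag{7}$$

Since $N_0$ is binomial, $\mathbb E(cN_0)^2\le1+c\le\Gamma$. Sum (6) and (7) over audits and take expectations. The terms in $\bar G(0)$ cancel, leaving

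$$\mathbb EZ\ \ge\ \lambda\nu\big(\mu-\bar G(H)\big)-\tfrac94\lambda^2\nu\Gamma-3k.$$

Now $\lambda^2\nu\Gamma=kL/4$ and $L\ge\log10$. With (5), this gives $\lambda\nu(\mu-\bar G(H))\le8kL$, that is,

$$\mu-\bar G(H)\le32\sqrt{kL\Gamma/n}.$$

Finally, restore the limit of $n$ episodes. The real screen agrees with the unlimited one until an $(n+1)$-st audit is requested and rejects nobody afterwards, so (i) still holds. The number of requested audits is negative binomial, with mean $n/2$ and variance $(n/2)(1+n/(2T))\le3n/4$. By Chebyshev's inequality it exceeds $n$ with probability at most $3/n\le\sqrt{kL\Gamma/n}$. Adding this to the shortfall proves (ii). □

### B.3 Proof of Theorem 3

We use the opaque teams of Appendix B.1, with $V$ large enough that the idealised experiment has honest rejection probability at most $2\delta$. Each type $i$ has its own working roles and a designated initial agent $a_i$. The instance depends on a uniform $\theta\in\{0,1\}^k$. We write $\mathrm{KL}$ for Kullback–Leibler divergence and $\mathrm{kl}$ for its Bernoulli case.

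**Lemma 6** (Reduction)**.** *Suppose that:*

*(a) Each type has at most one corrupted agent, and $a_i$ is corrupted exactly when $\theta_i=1$.*

*(b) Given $\theta$ and the screen's view, a delivered episode has expected score at most the clean mean of its type. For type $i$ it is lower by at least $\gamma$ if $\theta_i=1$ and $a_i$ is never rejected.*

*(c) Whatever the other coordinates of $\theta$, the views up to the first rejection in type $i$ satisfy $\mathrm{KL}(\theta_i=1\,\|\,\theta_i=0)\le n\kappa/k$.*

*If $n\kappa\le kL/12$, the average shortfall is at least $\gamma/8$.*

*Proof.* Let $E_i$ be the event that $a_i$ is the first agent of type $i$ to be rejected, and that no honest agent outside type $i$ was rejected earlier. Let $q_e$ be the average over $i$ of $\Pr[E_i\mid\theta_i=e]$.

When $\theta_i=0$, the event $E_i$ says that the first honest rejection falls on $a_i$. These events are disjoint, so $q_0\le4\delta/k$. Data processing and convexity give

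$$q_1\log(1/q_0)-\log2\ \le\ \mathrm{kl}(q_1\|q_0)\ \le\ L/12.$$

Since $k/\delta\ge100$, we have $\log(1/q_0)\ge\max\{L/3,\log25\}$, and so $q_1<0.47$. By (a), the average probability that $a_i$ is rejected given $\theta_i=1$ is at most $q_1+2\delta<1/2$.

Thus, in expectation, at least a quarter of the types keep a corrupted $a_i$ throughout. The empirical law of the served types has expected total variation distance at most $\frac12\sqrt{k/T}\le\frac18$ from uniform. In expectation at least an eighth of the served tasks therefore have such a type, and (b) finishes the proof. □

Both constructions below take $\gamma\le1/4$ and use $\mathrm{kl}(u\|u')\le(u-u')^2/(u'(1-u'))$.

**The cost in history.** Give each type one working step. If $\theta_i=0$, all its agents are honest and send colour $1$ with probability $1/2$. If $\theta_i=1$, the clean probability is $1/2+\gamma$, but the corrupted $a_i$ uses $1/2$. Conditions (a) and (b) hold.

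Before the first rejection in type $i$, only its recorded colours depend on $\theta_i$. There are $n/k$ of these in expectation, so (c) holds with $\kappa=4\gamma^2$. Lemma 6 gives shortfall $\Omega(\min\{1,\sqrt{kL/n}\})$.

**The cost of the horizon.** Let $b=\lfloor(H-2)/4\rfloor$. If $b<\log(Q+1)$, then $H=O(\log Q)$ and the previous bound proves the theorem. Otherwise $H\le9b$, and $\xi=\log(Q+1)/b$ lies in $[1/b,1]$. Put

$$\rho=e^{\xi},\qquad\Phi(d)=\frac{\rho^d-1}{Q},\qquad g(\Lambda)=\min\{1,(10M/\Lambda)^2\}.$$

Then $\Phi(0)=0$ and $\Phi(b)=1$, and convexity gives $\Phi(d)\le d/b$ for $0\le d\le b$.

*The team.* Each type has $2b$ rounds, in each of which role A and then role B sends a message. An honest finisher takes the last working step. A *stem* is a valid prefix consisting of the first $b$ rounds, and each stem has an independent hidden fair bit. Clean A and B always send colour $1$. The finisher sends colour $1$ exactly when all earlier messages have colour $1$ and the stem's bit is $1$. The clean mean is $1/2$.

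If $\theta_i=1$, the initial agent $a_i$ of role A is corrupted. If $\theta_i=0$, the initial agent of role B is corrupted. This gives (a).

*The adversary.* The corrupted agent treats each task separately, and sabotages less as more work is spent on the task. Call a message its *own* if it returned that message itself. For each stem $j$ it keeps three numbers.

- $f_j$ is the fraction of its role's $b$ messages in the stem that are its own.
- At each valid call in a round after the stem, it counts its own messages after the stem, including the one it is about to send. The largest count so far is $d_j$, which starts at $0$ and rises in unit steps.
- $s_j$ starts at $0$. When $d_j$ rises to $d$, it increases by $(\Phi(d)-\Phi(d-1))\,g(\Lambda)$, where $\Lambda=1+\sum_{j'}\Phi(d_{j'})$ is the updated *load*.

At its first call in round $2b$ on stem $j$, after updating, it tosses a coin with heads probability $2\gamma f_js_j$. On heads, all its round-$2b$ messages on that stem have colour $0$. Every other message it sends has colour $1$.

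Each increment of $s_j$ is the increment of $\Lambda$ times the nonincreasing function $g$ at the new load. Hence

$$s_j\le1,\qquad\sum_js_j\le\int_0^\infty g=20M.\tag{8}$$

*Condition (b).* The hidden bits of a served task are invisible, so no delivered episode has expected score above $1/2$. On such a task, $\Lambda\le1+MH/b\le10M$. If the corrupted agent is never rejected, every stem that reaches the finisher therefore has $f_j=s_j=1$, and succeeds with probability $1/2-\gamma$.

*Condition (c).* Fix a calibration task of type $i$, and stop at the first rejection in that type. The screen's log of calls determines the numbers that either A or B would keep if it were corrupted. Mark these by superscripts.

On the recorded stem, $f^A=f^B=0$, so the two worlds agree. On any other stem, every valid continuation consists of messages returned by calls. That stem reveals a single bit, when it first reaches the finisher. By then $f_j$ and $s_j$ are final in both worlds, and the bit has conditional mean $1/2-\gamma f_js_j\in[1/4,1/2]$. By the chain rule, the task contributes to the divergence at most

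$$6\gamma^2\,\mathbb E\sum_j\Delta_j^2,\qquad\Delta_j=|f_j^As_j^A-f_j^Bs_j^B|,\tag{9}$$

where the sum runs over the at most $Q$ non-recorded stems that reach the finisher.

In a valid prefix, the messages returned by calls form a suffix in which the roles alternate. So $|f_j^A-f_j^B|\le1/b$ and $|d_j^A-d_j^B|\le1$ for every stem at all times. Also $\Phi(d+1)=\rho\Phi(d)+(\rho-1)/Q$, and at most $Q$ stems are ever extended. It follows that

$$\Lambda^A\le1+\rho(\Lambda^B-1)+(\rho-1)=\rho\Lambda^B,$$

and likewise $\Lambda^B\le\rho\Lambda^A$.

On a non-recorded stem, the increments of $s_j^A$ and $s_j^B$ alternate in time, starting with A. Loads never decrease, and $g(\Lambda')\le\rho^2g(\Lambda)$ whenever $\Lambda'\ge\Lambda/\rho$. Successive increments of $\Phi$ have ratio $\rho$. So the $d$-th increment of $s_j^B$ is at most $\rho^2$ times the $d$-th increment of $s_j^A$, and the $(d+1)$-st increment of $s_j^A$ is at most $\rho^3$ times the $d$-th increment of $s_j^B$. Summing,

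$$s_j^B\le\rho^2s_j^A,\qquad s_j^A\le\frac{\rho-1}{Q}+\rho^3s_j^B.$$

Since $\rho-1\le2\xi$, $\rho^3-1\le20\xi$ and $1/b\le\xi$,

$$\Delta_j\le\frac{2\xi}{Q}+21\xi\,(s_j^A+s_j^B).$$

By (8), $\sum_j\Delta_j^2=O(M\xi^2)$. There are $n/k$ calibration tasks of type $i$ in expectation, and no other task reveals anything about $\theta_i$. By (9), condition (c) holds with $\kappa=O(\gamma^2M\log^2Q/H^2)$. Lemma 6 now gives shortfall

$$\Omega\left(\min\left\{1,\sqrt{\frac{kL\,H^2}{nM\log^2Q}}\right\}\right).$$

Taking the larger of the two bounds, and $V$ large enough, proves Theorem 3. □
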